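\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Completion and Subspace Clustering\\ when Missing Entries Look Like Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In presence-only data, a missing entry is stored as a zero and cannot be told apart from a true zero. We study what this ambiguity costs when the goal is to recover the data matrix exactly. Statistically, it costs at most a logarithmic factor in the sampling rate. This holds for every data model, including high-rank unions of subspaces, and the logarithm is necessary. Computationally, the cost can be polynomial. For an incoherent $n\times N$ matrix of rank $r$ with $n\le N$, about $r$ sampled entries per column suffice when the locations are known. When they are unknown, we show that a convex program recovers the matrix from $O(r^2+r\log N)$ entries per column, whatever its pattern of true zeros. The program also tolerates value-dependent missingness and gross errors. For wide matrices whose nonzero entries have polynomially bounded range, a second algorithm needs only $r+r^2\sqrt{n/N}$ entries per column, up to logarithmic factors. For $r\le\sqrt n$ we prove a matching lower bound against low-degree polynomials, which applies even to clustering points on $r$ lines. The exponent $2$ is also optimal under the planted clique conjecture.
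\end{abstract}

\section{Introduction}

Species surveys, clinical records and purchase histories are often modeled as matrices whose columns lie in one or several low-dimensional subspaces. Such data are usually incomplete, and they often do not say where. A zero may mean that a species is absent from a site, or that nobody saw it. We then observe $X=Y\odot\Omega$, the entrywise product of the true matrix $Y\in\real^{n\times N}$ and a $0/1$ mask $\Omega$, but we do not observe $\Omega$.

Charles, Jalali and Willett \cite{CJW} argued that subspace clustering should work in this setting, and called an estimator \emph{location-agnostic} if it does not use $\Omega$. They proved that a least-squares form of sparse subspace clustering (SSC) makes no false connections when $O(n/d)$ entries per column are missing from random $d$-dimensional subspaces. In that random model, however, $Y$ almost surely has no zero entries, so the mask can be read off from $X$. Their deterministic theorem allows true zeros, but the missing part of each column must have small norm.

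The hard case has many true zeros and most entries missing. Suppose that $Y$ consists of ones, except for a large block of zeros. If we treat every zero of $X$ as missing, the all-ones matrix fits the data and has smaller rank than $Y$. If we treat the missing entries as sparse errors, the zero matrix needs fewer errors than $Y$. This paper asks how many entries are needed to recover $Y$ exactly, and how that number compares with the number needed when the mask is known.

\subsection{Summary of Main Results}

Suppose each entry is kept independently with probability $p$. We first state our results informally.

\begin{theorem}[statistical cost]
Whatever can be completed exactly at rate $p$ with the mask can be completed exactly at rate $O(p\log(nN))$ without it. The logarithm cannot be removed.
\end{theorem}

This needs no assumption on $Y$, but the estimator is not efficient. For efficient estimators, let $Y$ have rank $r$ and standard incoherence $\mu$, let $\nu=\mu r$, and let $n\le N$.

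\begin{theorem}[computational cost]
Without the mask, a convex program recovers $Y$ exactly when $np\gtrsim\nu^2+\nu\log N$. If the nonzero entries have polynomially bounded range, then
\[
np\gtrsim \nu+\nu^2\sqrt{n/N}
\]
suffices in polynomial time, up to logarithmic factors. For $\nu\le\sqrt n$, low-degree polynomials cannot improve this rate by more than logarithmic factors.
\end{theorem}

The resulting number of sampled entries per column, ignoring logarithms, is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & any estimator & efficient estimator\\
\midrule
mask known & $\nu$ & $\nu$\\
mask unknown (this paper) & $\nu$ & $\nu+\nu^2\sqrt{n/N}$\\
\bottomrule
\end{tabular}
\end{center}
Ordinary matrix completion has no gap between its statistical and computational limits. Our lower bounds indicate that hiding the mask creates one. The gap closes again once there are $N\ge n\nu^2$ columns.

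\subsection{Comparison to Other Work}

\paragraph{Location-agnostic Estimation.}
Zero-filled data are clustered by SSC in \cite{CJW,TV} and by thresholding in \cite{HB}. These guarantees do not recover the missing values. The closest work on completion is by Hsieh, Natarajan and Dhillon \cite{HND}, who observe a random subset of the ones of a binary matrix and bound the average error. Linderman et al.\ \cite{ALRA} identify true zeros by thresholding a low-rank approximation. Exact recovery is known for special families, notably block-diagonal $0/1$ matrices, for which Chen, Sanghavi and Xu \cite{CSX} weight edges and non-edges differently. To our knowledge, no earlier result recovers a general incoherent low-rank matrix exactly from a vanishing fraction of its entries without the mask.

\paragraph{Completion with a Known Mask.}
Nuclear norm minimization \cite{CR,Chen} was recently shown to succeed at the optimal rate $np\asymp\nu\log N$ \cite{Har,Yan}. High-rank models are treated in \cite{EBN,PN}, and value-dependent missingness in \cite{BC}. All of these use the mask. The scale $\sqrt{nN}$ is familiar from subspace estimation in unbalanced matrices \cite{Cai}.

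\paragraph{Robust Variants.}
Robust PCA \cite{CLMW,CJSC} corrects errors at unknown locations, provided they affect a minority of the observed entries or have random signs. Zero-filling violates both conditions. Our convex program is robust PCA with two weights, as in \cite{CSX}; a related penalty appears in \cite{RSV}. We analyze it without a dual certificate, using the contraction argument known from $\ell_1$ subspace embeddings \cite{Tal,CP}.

\paragraph{Reductions and Lower Bounds.}
Transferring guarantees from erasures to other channels is a theme of coding theory \cite{KM,HSS}. Our reduction assumes neither a finite alphabet nor linearity. Our low-degree bound adapts the method of Schramm and Wein \cite{SW} to a sparse, unbalanced form of planted coloring; see \cite{KVWX,CMSW} for related bounds on graphs. Our planted clique reduction is modeled on the one Chen \cite{Chen} gave for matrix decomposition.

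\section{Problem Setup}

Let $Y\in\real^{n\times N}$ be fixed and nonzero, with $2\le n\le N$. We place no restriction on its zero set $O(Y)=\{(i,j):Y_{ij}=0\}$. We use two observation models.

\begin{assumption}\label{as:unif}
We observe only $X=Y\odot\Omega$, where $\Omega$ has independent Bernoulli$(p)$ entries. We call $X$ a \emph{sample at rate $p$}.
\end{assumption}

\begin{assumption}\label{as:adv}
Each position is independently labeled \emph{recorded} with probability $p$, \emph{corrupted} with probability $\tau\le p/4$, and \emph{lost} otherwise. An adversary who sees $Y$ and all labels then chooses $X$. It must set $X_{ij}=Y_{ij}$ at recorded positions and $X_{ij}\in\{0,Y_{ij}\}$ at lost positions. It may use any value at corrupted positions. We observe only $X$.
\end{assumption}

Assumption~\ref{as:adv} includes Assumption~\ref{as:unif}. It also includes unknown detection probabilities $p_{ij}\ge p$ that depend on $Y$ in any way. Our estimators are given $p$.

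The first estimator is the convex program
\begin{equation}\label{eq:prog}
\min_M~\|M\|_*+\lambda\Big(\sum_{X_{ij}=0}|M_{ij}|+\frac2p\sum_{X_{ij}\ne0}|M_{ij}-X_{ij}|\Big).
\end{equation}
It treats a zero as weak evidence and a nonzero value as strong evidence. The second estimator is designed for wide matrices with entries in $[-1,1]$.

\begin{alg}\label{alg}
The input is $X$, $p$, $\nu$ and a number of rounds $B\geq1$. Let $J$ be the least odd integer above $56\log N$, and let $q=p/(5JB)$. Split $X$ into $5JB$ independent samples at rate $q$ by Lemma~\ref{lem:split}. Start from $M=0$ and $\eta=1$, and repeat the following $B$ times.
\begin{enumerate}
\item Set to zero every entry of $M$ of magnitude at most $\eta$.
\item Compute $J$ estimates of $Y$, each from five unused samples $X_1,\dots,X_5$:
\begin{enumerate}
\item Put $W_s=M+q^{-1}\one[X_s\ne0]\odot(X_s-M)$ for $s=1,\dots,5$.
\item Let $\hat U$ hold the top $\lfloor\nu\rfloor$ orthonormal eigenvectors of $W_1W_2^T+W_2W_1^T$.
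\item For each $i$, let $a_i$ minimize $(e_i-a)^TW_3W_4^T(e_i-a)$ over all $a$ in the range of $\hat U$ with $\|a\|_2^2\le\nu/n$.
\item The estimate is the matrix with rows $a_i^TW_5$.
\end{enumerate}
\item Replace $M$ by the entrywise median of the estimates, and halve $\eta$.
\end{enumerate}
The output is $M$.
\end{alg}

Step 2(c) is a trust-region problem. As usual, we count eigendecompositions, trust-region problems and semidefinite programs as polynomial-time operations.

\subsection{Preliminaries}

For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $c$ and $C$ denote positive absolute constants. A \emph{$p$-random set} contains each position independently with probability $p$.

\begin{defn}
Let $Y=U\Sigma V^T$ be a compact singular value decomposition. The \emph{coherent rank} of $Y$ is
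\[
\nu(Y)=\max\Big\{n\max_i\|U^Te_i\|_2^2,~N\max_j\|V^Te_j\|_2^2\Big\}.
\]
\end{defn}

This is the usual product $\mu r$, and it is at least the rank. With the mask, the following is known \cite[Theorem 1.1]{Har}; see also \cite{Yan}.

\begin{theorem}[\cite{Har}]\label{thm:known}
If $\nu(Y)\le\nu$ and $p\ge C\nu\log N/n$, then with probability at least $1-N^{-3}$, $Y$ is the unique matrix of least nuclear norm among those that agree with $Y$ on a $p$-random set.
\end{theorem}

A rate of order $\nu/n$ is necessary even with the mask. Indeed, let $Y=\one_Ss^T$ with $|S|=\lceil n/\nu\rceil$ and $s\in\{\pm1\}^N$. The sign $s_j$ is unknown unless column $j$ is observed somewhere in $S$.

Samples can be split without knowing the mask.

\begin{lemma}\label{lem:split}
From a sample at rate $p\ge q_1+\dots+q_m$ one can generate independent samples at rates $q_1,\dots,q_m$.
\end{lemma}
\begin{proof}
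Let $p'=1-\prod_t(1-q_t)\le p$. Retain each nonzero entry of $X$ with probability $p'/p$. For each retained entry, draw independent Bernoulli$(q_t)$ bits conditioned on not all being zero, and copy the entry to the samples whose bit is one. Fill all other places with zeros. Positions are treated independently, and each has the required law whether or not $Y_{ij}=0$.
\end{proof}

\section{Main Results}

\subsection{Arbitrary Models}

A \emph{completion rule} $\mathcal A$ maps a set of positions $R$ and the values $Y_R$ to a matrix. The next theorem is proved in Appendix~\ref{app:univ}.

\begin{theorem}[Removing the mask]\label{thm:univ}
Let $\mathcal A$ be a completion rule, let $0<\delta<1$, and suppose
\[
0<16\,p\log(4nN/\delta)\le q\le1 .
\]
There is a randomized estimator $\mathcal B$ such that for every $Y\in\real^{n\times N}$,
\[
\prob\big(\mathcal B(X)\ne Y\big)\le4\,\prob\big(\mathcal A(R,Y_R)\ne Y\big)+\delta .
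\]
Here $X$ is a sample of $Y$ at rate $q$ and $R$ is a $p$-random set.
\end{theorem}

The inequality holds matrix by matrix, so it transfers both worst-case and average-case guarantees, for low-rank and high-rank models alike. Together with Theorem~\ref{thm:known} it gives the following.

\begin{corollary}\label{cor:it}
If $p\ge C\nu\log^2N/n$, there is a location-agnostic estimator that recovers each $Y$ with $\nu(Y)\le\nu$ from a sample at rate $p$, with probability at least $1-5N^{-3}$.
\end{corollary}

The logarithm in Theorem~\ref{thm:univ} is necessary. Let $n=N$, and let $Y$ be the all-ones matrix with a uniformly random column set to zero. With the mask, one observed zero identifies $Y$, so rate $5/n$ fails with probability at most $e^{-5}$. Without the mask, at rate $q\le\log N/(4n)$, each other column is blank with probability $\theta\ge e^{-2qn}\ge N^{-1/2}$. The posterior is uniform on the blank columns. Any estimator therefore succeeds with probability at most $\E[1/(1+\mathrm{Bin}(N-1,\theta))]\le1/(N\theta)\le N^{-1/2}$.

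\subsection{Missing and Corrupted Data}

Our guarantee for the convex program is proved in Appendix~\ref{app:convex}.

\begin{theorem}[Convex recovery]\label{thm:convex}
Let $\nu(Y)\le\nu$ and $0<\delta<1$, and let Assumption~\ref{as:adv} hold. Suppose that
\begin{equation}\label{eq:cond}
p\ge\frac{C\nu\log(N/\delta)}{n}\qquad\text{and}\qquad16\|UV^T\|_\infty\le\lambda\le c\sqrt{\frac pN}.
\end{equation}
Then the following hold with probability at least $1-\delta$, for every choice of the adversary.
\begin{enumerate}
\item $Y$ is the unique solution of \eqref{eq:prog}.
\item If $X$ is replaced by any $X+Z$ with the same support as $X$, every solution $\hat M$ satisfies $\|\hat M-Y\|_1\le64\|Z\|_1/p$.
\end{enumerate}
\end{theorem}

Since $\|UV^T\|_\infty\le\nu/\sqrt{nN}$, the choice $\lambda=c\sqrt{p/N}$ works whenever
\[
np\ge C\nu\big(\nu+\log(N/\delta)\big).
\]
Nothing depends on the condition number of $Y$, the number of true zeros, or the size of the smallest nonzero entry. If $\|UV^T\|_\infty^2\lesssim\nu\log N/(nN)$, the term $\nu^2$ disappears and the rate is that of Theorem~\ref{thm:known}.

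\subsection{Wide Matrices}

Subspace clustering problems often have many more points than coordinates. The quadratic term then shrinks, as we prove in Appendix~\ref{app:wide}.

\begin{theorem}[Wide matrices]\label{thm:wide}
Let $\nu(Y)\le\nu$ and $\|Y\|_\infty\le1$, and let Assumption~\ref{as:unif} hold with
\[
p\ge CB\Big(\frac\nu n+\frac{\nu^2}{\sqrt{nN}}\Big)\log^2N .
\]
With probability at least $1-2N^{-3}$, the output of Algorithm~\ref{alg} satisfies $\|M-Y\|_\infty\le2^{-B}$. On the same event, if every nonzero entry of $Y$ exceeds $2^{1-B}$ in magnitude, one further nuclear norm minimization returns $Y$ exactly.
\end{theorem}

For matrices with entries in $\{0,\pm1\}$ we may take $B=2$.

\subsection{Computational Lower Bounds}

The two results below are proved in Appendix~\ref{app:lower}.

\begin{defn}[Coloring model]
Give each row and each column an independent uniform color from $\{1,\dots,L\}$. Let $Y_{ij}=0$ if row $i$ and column $j$ have the same color, and $Y_{ij}=1$ otherwise.
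\end{defn}

The columns of $Y$ lie on $L$ lines, one for each color. Its column and row spaces lie in the spans of the indicators of the color classes. By the Chernoff bound, all classes have at least half their expected size with probability at least $1-2Le^{-n/(8L)}$, and then $\nu(Y)\le2L$.

\begin{theorem}[Low-degree lower bound]\label{thm:ld}
Let $X$ be a sample at rate $p$ from the coloring model, where $2\le2D\le L\le\sqrt n$ and
\[
0<p\le\frac{L^2}{108\,D^4\sqrt{nN}} .
\]
Let $\sigma_0$ be either $1-Y_{11}$ or the indicator that columns $1$ and $2$ have the same color. Then every polynomial $f$ of degree at most $D$ in the entries of $X$ satisfies
\[
\E\big(f(X)-\sigma_0\big)^2\ge\frac1L\Big(1-\frac2L\Big).
\]
\end{theorem}

The constant $f=0$ has error $1/L$. So for large $L$, polynomials of polylogarithmic degree gain almost nothing over ignoring the data, for completion or for clustering. Together with the necessary rate $\nu/n$, this matches Theorem~\ref{thm:wide} up to logarithmic factors. A low-degree bound is evidence of hardness and does not cover all algorithms. The next result covers all algorithms, conditionally.

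\begin{theorem}[Reduction from planted clique]\label{thm:pc}
Fix $0<\epsilon<1/2$. Suppose a polynomial-time algorithm recovers each $Y\in\{0,1\}^{n\times n}$ with $\nu(Y)\le n^{1/2+\epsilon}$ from a sample at rate $1/2$, with probability at least $2/3$. Then a planted clique of size $\lceil4n^{1/2-\epsilon}\rceil$ in $G(2n,1/2)$ can be found in polynomial time with probability at least $2/3-o(1)$.
\end{theorem}

Under the planted clique conjecture, then, $\nu^2$ cannot be replaced by $\nu^{2-\epsilon}\,\mathrm{polylog}(N)$, and Theorem~\ref{thm:univ} has no efficient counterpart.

\subsection{Clustering and Comparison with \cite{CJW}}

Once $Y$ is recovered, every clustering guarantee for complete data applies, such as those of \cite{SC}. If the total rank is high, we can instead cluster first, by thresholding as in \cite{HB}, and then complete each cluster.

\begin{corollary}[High-rank data]\label{cor:high}
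Let the columns $y_j$ of $Y$ be unit vectors with $\|y_j\|_\infty^2\le h/n$. Suppose they form clusters $Y^{(\ell)}\in\real^{n\times N_\ell}$ with $\nu(Y^{(\ell)})\le\nu$. Suppose that for some known $t$ and some $0<g\le1$, we have $|\langle y_i,y_j\rangle|\le t-g$ across clusters, while the pairs with $|\langle y_i,y_j\rangle|\ge t+g$ connect each cluster. Under Assumption~\ref{as:unif} with
\[
p\ge C\max\bigg\{\sqrt{\frac{h\log N}{ng^2}},~\frac{\nu(\nu+\log N)}{\min\{n,\min_\ell N_\ell\}}\bigg\},
\]
the clusters and $Y$ can be recovered exactly in polynomial time, with probability at least $1-2N^{-3}$.
\end{corollary}

The proof is in Appendix~\ref{app:high}. The number of subspaces is unrestricted, so $Y$ may have full rank. The hypotheses differ from those of \cite{CJW}, and neither set implies the other. The result there is the absence of false connections when a small part of each column is missing. Here the observed fraction may tend to zero, and we obtain the partition, the subspaces and the true value behind every zero.

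\section{Sketch of Proofs}

\subsection{Guessing the Zero Set}

If we knew $O(Y)$, we could simulate the hidden part of the mask and run $\mathcal A$. We therefore try every possible zero set and keep the outputs that are consistent with the guess. Two guesses that differ in $f$ positions give $\mathcal A$ inputs that differ in about $pf$ positions. Hence at most $(nN)^{O(pf)}$ consistent guesses lie at distance $f$ from the truth. A second sample eliminates all wrong guesses that have at least as many zeros as $Y$.

\subsection{A Uniform Inequality}

The weights in \eqref{eq:prog} make $Y_{ij}$ a strict weighted median of $X_{ij}$, whether or not it is zero. The expected loss thus grows like $\|M-Y\|_1$. The contraction principle reduces the fluctuations of the loss to those of a linear form. We bound the part of this form tangent to the low-rank matrices entrywise, and its normal part in spectral norm. The loss absorbs the first part and the nuclear norm absorbs the second.

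\subsection{Halving the Error}

Suppose $\|M-Y\|_\infty\le\eta$. After thresholding at $\eta$, the matrix $M$ vanishes on $O(Y)$. The residual $Y-M$ is then zero exactly where the mask is invisible, so we can compute $\Omega\odot(Y-M)$ without $\Omega$. This gives unbiased copies of $Y$ whose noise is proportional to $\eta$. Products of two independent copies estimate $YY^T$ without bias, which leads to the scale $\sqrt{nN}$.

\section{Conclusion}

Not knowing which entries are missing costs at most a logarithmic factor in information, for any model. For low-rank matrices of bounded range, efficient recovery costs a further factor $1+\nu\sqrt{n/N}$ up to logarithms, and our lower bounds indicate that this is unavoidable. Two questions remain open. We do not know whether the rate of Theorem~\ref{thm:wide} can be reached without its dependence on the range of the entries. We also do not know the efficient threshold for high-rank data, where Corollary~\ref{cor:high} gives only a sufficient condition.

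\appendix

\section{Proof for Arbitrary Models}\label{app:univ}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\emph{The estimator.} Split $X$ into independent samples $X'$ at rate $p$ and $X''$ at rate $q/2$. Let $G=\supp X'$. For a set of positions $H$, put
\[
a(H)=\mathcal A\big(G\cup H,\,X'_{G\cup H}\big).
\]
Let $R$ be a fresh $p$-random set. Call a matrix $Y'$ \emph{plausible} if
\[
\prob_R\big(a(R\cap O(Y'))=Y'\big)\ge3/4 .
\]
The plausible matrices lie in the finite range of $a$ and are determined by $X'$. Among the plausible $Y'$ with $O(Y')\cap\supp X''=\emptyset$, the estimator returns one with the most zeros. If there is none, it returns $0$.

\emph{The truth is plausible.} The set $G\cup(R\cap O(Y))$ is $p$-random, and $X'$ agrees with $Y$ on it. Hence
\[
\E_{X'}\,\prob_R\big(a(R\cap O(Y))\ne Y\big)=\prob\big(\mathcal A(R,Y_R)\ne Y\big)=:\epsilon .
\]
By Markov's inequality, $Y$ is plausible with probability at least $1-4\epsilon$. Fix an $X'$ for which it is. Note that $O(Y)$ is always disjoint from $\supp X''$.

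\emph{Counting competitors.} For a plausible $Y'\ne Y$, let
\[
F=O(Y')\,\triangle\,O(Y),\qquad k=\lfloor4p|F|\rfloor,
\]
and call $k$ the level of $Y'$. With probability at least $1/2$ over $R$, both $a(R\cap O(Y'))=Y'$ and $a(R\cap O(Y))=Y$. The two inputs then differ, so $R$ meets $F$. Thus $p|F|\ge1/2$ and $k\ge2$.

By Markov's inequality, $|R\cap F|\le k$ with probability at least $3/4$. Also $R\cap O(Y')=(R\cap O(Y))\,\triangle\,(R\cap F)$. So with probability at least $1/2$, the matrix $Y'$ belongs to
\[
\mathcal L_k(R)=\big\{a\big((R\cap O(Y))\,\triangle\,H\big):|H|\le k\big\}.
\]
This list has at most $(2nN)^k$ elements. Summing the membership probabilities shows that at most $2(2nN)^k$ plausible matrices have level $k$.

\emph{Eliminating competitors.} If $Y'$ is returned, then $|O(Y')|\ge|O(Y)|$, so
\[
|O(Y')\setminus O(Y)|\ge|F|/2\ge k/(8p).
\]
The matrix $Y$ is nonzero at these positions, and $X''$ must miss all of them. This has probability at most $e^{-qk/(16p)}\le(\delta/(4nN))^k$. By a union bound, some $Y'\ne Y$ is returned with probability at most $\sum_{k\ge2}2(\delta/2)^k\le\delta$.
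\end{proof}

The same proof covers a randomized rule $\mathcal A$, if its coins are drawn together with $R$.

\section{Proofs for Efficient Recovery}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Define the orthogonal projections $\Pi^\perp(\Delta)=(I-UU^T)\Delta(I-VV^T)$ and $\Pi=\mathrm{Id}-\Pi^\perp$. For all indices,
\begin{equation}\label{eq:lev}
\|\Pi(e_ie_j^T)\|_F^2\le\frac{2\nu}n,\qquad\|\Pi(e_ie_j^T)\|_\infty\le\frac{2\nu}n .
\end{equation}
The first bound holds because the left side is at most $\|U^Te_i\|_2^2+\|V^Te_j\|_2^2$. The second follows by Cauchy--Schwarz, since the $(k,l)$ entry is $\langle\Pi(e_ie_j^T),\Pi(e_ke_l^T)\rangle$.

\begin{lemma}\label{lem:unif}
Let $\xi_{ij}$ be independent and centered, with $|\xi_{ij}|\le4/p$ and $\E\xi_{ij}^2\le5/p$. Suppose $p\ge C\nu\log(N/\delta)/n$. There is an absolute constant $C_1$ such that, with probability at least $1-\delta$, every $\Delta\in\real^{n\times N}$ satisfies
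\begin{equation}\label{eq:unif}
\Big|\sum_{i,j}\xi_{ij}|\Delta_{ij}|\Big|\le\frac18\|\Delta\|_1+C_1\sqrt{\frac Np}\,\|\Pi^\perp\Delta\|_* .
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:unif} is a norm. Let $K$ be its unit ball and let $S$ be the supremum of the left side over $K$. Put $m=2\log(N/\delta)$, and let $\Xi_{ij}=\varepsilon_{ij}\xi_{ij}$ for independent random signs $\varepsilon_{ij}$.

The contraction principle \cite[Theorem 4.12]{LT} states that for $1$-Lipschitz functions $\varphi_e$ vanishing at $0$ and a bounded set $T$,
\[
\Big\|\sup_{t\in T}\Big|\sum_e\varepsilon_e\varphi_e(t_e)\Big|\Big\|_{L^m}\le2\Big\|\sup_{t\in T}\Big|\sum_e\varepsilon_et_e\Big|\Big\|_{L^m}.
\]
We first symmetrize, at the cost of a factor $2$. We then apply this principle conditionally on $\xi$, with $t_{ij}=\xi_{ij}\Delta_{ij}$ and $\varphi_{ij}(t)=\sgn(\xi_{ij})|t|$. This gives
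\[
\|S\|_{L^m}\le4\Big\|\sup_{\Delta\in K}|\langle\Xi,\Delta\rangle|\Big\|_{L^m}.
\]
Since $\langle\Xi,\Delta\rangle=\langle\Pi\Xi,\Delta\rangle+\langle\Xi,\Pi^\perp\Delta\rangle$,
\begin{equation}\label{eq:two}
\sup_{\Delta\in K}|\langle\Xi,\Delta\rangle|\le8\|\Pi\Xi\|_\infty+\frac{\|\Xi\|}{C_1\sqrt{N/p}} .
\end{equation}

Each entry $(\Pi\Xi)_{ij}=\langle\Xi,\Pi(e_ie_j^T)\rangle$ is a sum of independent centered terms. By \eqref{eq:lev}, the terms are bounded by $8\nu/(np)$ and have total variance at most $10\nu/(np)$. Bernstein's inequality and $(nN)^{1/m}\le e$ give
\[
\big\|\,\|\Pi\Xi\|_\infty\big\|_{L^m}\le C'\Big(\sqrt{\frac{m\nu}{np}}+\frac{m\nu}{np}\Big).
\]

For the second term we use \cite[Corollary 3.12]{BvH}. It states that a symmetric $d\times d$ matrix with independent symmetrically distributed entries, bounded by $b$ and with row sums of variances at most $v$, has norm above $3\sqrt v+t$ with probability at most $de^{-ct^2/b^2}$. For the symmetric dilation of $\Xi$, this reads
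\[
\prob\big(\|\Xi\|>3\sqrt{5N/p}+t\big)\le2Ne^{-c'p^2t^2}.
\]
So $\|\Xi\|$ has $L^m$ norm at most $C'(\sqrt{N/p}+\sqrt m/p)\le2C'\sqrt{N/p}$, because $m\le Np$.

Taking $C$ and $C_1$ large in \eqref{eq:two} makes $\|S\|_{L^m}\le1/e$. Then $\prob(S>1)\le e^{-m}\le\delta$, and \eqref{eq:unif} follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $w_{ij}=1$ if $X_{ij}=0$, and $w_{ij}=2/p$ otherwise. When $M_{ij}$ moves from $Y_{ij}$ to $Y_{ij}+t$, its loss changes by
\[
\phi_{ij}(t)=w_{ij}\big(|Y_{ij}+t-X_{ij}|-|Y_{ij}-X_{ij}|\big).
\]
This equals $w_{ij}|t|$ if $X_{ij}=Y_{ij}$, and it is always at least $-w_{ij}|t|$. Define
\[
s_{ij}=\begin{cases}-1+\frac2p\big(\one[\text{recorded}]-\one[\text{corrupted}]\big)&\text{if }Y_{ij}\ne0,\\[2pt]
1-\frac3p\one[\text{corrupted}]&\text{if }Y_{ij}=0.\end{cases}
\]
We claim that $\phi_{ij}(t)\ge s_{ij}|t|$ for every choice of the adversary. At a corrupted position, $\phi_{ij}(t)\ge-2|t|/p$ and $s_{ij}\le-2/p$. At an uncorrupted zero of $Y$, $\phi_{ij}(t)=|t|$. At a nonzero entry of $Y$, $\phi_{ij}(t)=2|t|/p$ if the position is recorded, and $\phi_{ij}(t)\ge-|t|$ if it is lost. This proves the claim.

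The $s_{ij}$ depend only on the labels, so they are independent. Since $\tau\le p/4$, we have $\E s_{ij}\ge1/4$, and $\xi_{ij}=s_{ij}-\E s_{ij}$ satisfies the hypotheses of Lemma~\ref{lem:unif}. On the event of that lemma,
\[
\sum_{i,j}\phi_{ij}(\Delta_{ij})\ge\frac18\|\Delta\|_1-C_1\sqrt{N/p}\,\|\Pi^\perp\Delta\|_*\qquad\text{for all }\Delta .
\]
The subgradient inequality for the nuclear norm \cite{CR} is
\[
\|Y+\Delta\|_*\ge\|Y\|_*+\langle UV^T,\Delta\rangle+\|\Pi^\perp\Delta\|_* .
\]
Let $\Phi$ be the objective of \eqref{eq:prog}, and take $c=1/C_1$ in \eqref{eq:cond}. Then
\[
\Phi(Y+\Delta)-\Phi(Y)\ge\Big(\frac\lambda8-\|UV^T\|_\infty\Big)\|\Delta\|_1\ge\frac\lambda{16}\|\Delta\|_1,
\]
which proves the first claim. Replacing $X$ by $X+Z$ leaves the weights unchanged and changes $\Phi$ by at most $2\lambda\|Z\|_1/p$ at every point. A new minimizer therefore has $\Phi(\hat M)-\Phi(Y)\le4\lambda\|Z\|_1/p$, which proves the second claim.
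\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

The hypothesis ensures that $B\le n$, that $\nu<n$, and that
\begin{equation}\label{eq:q}
q\ge C_0\Big(\frac\nu n+\frac{\nu^2}{\sqrt{nN}}\Big)\log N,
\end{equation}
where $C_0$ is as large a constant as we wish.

Condition on the previous rounds, and suppose the current round starts with $\|M-Y\|_\infty\le\eta$. After Step 1, $M$ vanishes on $O(Y)$ and $\|M-Y\|_\infty\le2\eta$. Write $X_s=Y\odot\Omega_s$ with independent masks $\Omega_s$ at rate $q$. Then
\[
\one[X_s\ne0]\odot(X_s-M)=\Omega_s\odot(Y-M),
\]
because both sides vanish on $O(Y)$, and $\one[X_s\neq0]=\Omega_s$ elsewhere. Hence
\[
W_s=Y+E_s,\qquad (E_s)_{ij}=\big((\Omega_s)_{ij}/q-1\big)(Y_{ij}-M_{ij}).
\]
All entries of the $E_s$ are independent and centered. They are bounded by $2\eta/q$ and have variance at most $\sigma^2:=4\eta^2/q$. Set
\[
\alpha=\nu/n,\qquad\beta=C_2\,\sigma^2\sqrt{nN}\log N,
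\]
where $C_2$ is a large absolute constant, chosen before $C_0$.

\begin{lemma}\label{lem:norms}
With probability at least $11/12$, the quantities $\|E_1E_2^T\|$, $\|E_3E_4^T\|$ and $\|E_sV\|^2$ for $s\le4$ are all at most $\beta$.
\end{lemma}

\begin{proof}
By \cite[Theorem I]{Tro}, a sum $A=\sum_kA_k$ of independent centered matrices with dimensions at most $N$ satisfies
\[
\E\|A\|^2\le C\Big(v\log N+\log^2N\cdot\E\max_k\|A_k\|^2\Big),
\]
where $v=\max\{\|\E AA^T\|,\|\E A^TA\|\}$.

For $E_sV=\sum_{i,j}(E_s)_{ij}\,e_ie_j^TV$ we have $v\le n\sigma^2$. Each summand has squared norm at most $\sigma^2/q\le n\sigma^2/\log N$. So $\E\|E_sV\|^2\le Cn\sigma^2\log N$.

For $E_1E_2^T=\sum_j(E_1e_j)(E_2e_j)^T$ we have $v\le nN\sigma^4$. If column $j$ of $\Omega_s$ contains $m_j$ ones, then $\|E_se_j\|_2^2\le4\eta^2(m_j/q^2+n)$. Since $nq\ge\log N$, the Chernoff bound gives $\E\max_jm_j\le Cnq$. Thus $\E\max_j\|E_se_j\|_2^2\le Cn\sigma^2$. By independence of $E_1$ and $E_2$,
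\[
\E\|E_1E_2^T\|^2\le C\sigma^4(nN\log N+n^2\log^2N).
\]
The same holds for $E_3E_4^T$. Markov's inequality and $n\le N$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:run}
For each $(i,j)$, one estimate in Step 2 satisfies $|a_i^TW_5e_j-Y_{ij}|\le\eta/2$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
For $v\in\real^n$, the vector $Y^Tv$ lies in the range of $V$. Therefore
\[
|\langle Y^Tv,E_s^Tv\rangle|\le\tfrac14\|Y^Tv\|_2^2+\|V^TE_s^Tv\|_2^2 .
\]
Expanding $W_sW_t^T$ for $(s,t)=(1,2)$ or $(3,4)$, we obtain
\begin{equation}\label{eq:quad}
\Big|v^TW_sW_t^Tv-\|Y^Tv\|_2^2-v^TE_sE_t^Tv\Big|\le\tfrac12\|Y^Tv\|_2^2+\|V^TE_s^Tv\|_2^2+\|V^TE_t^Tv\|_2^2 .
\end{equation}
Let $\mathcal E$ be the event of Lemma~\ref{lem:norms}.

\emph{Step 2(b).} On $\mathcal E$, inequality \eqref{eq:quad} shows that $G=\frac12(W_1W_2^T+W_2W_1^T)$ satisfies
\[
\tfrac12YY^T-3\beta I\preceq G\preceq\tfrac32YY^T+3\beta I .
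\]
The rank of $Y$ is at most $\lfloor\nu\rfloor$. By the upper bound, all eigenvalues of $G$ after the top $\lfloor\nu\rfloor$ are at most $3\beta$. Let $\hat P=\hat U\hat U^T$. Applying the lower bound to vectors orthogonal to $\hat U$ gives
\begin{equation}\label{eq:sub}
\|(I-\hat P)Y\|^2\le12\beta .
\end{equation}

\emph{Step 2(c).} Subtracting a constant does not change the minimizer, so $a_i$ minimizes
\[
Q(a)=(e_i-a)^TW_3W_4^T(e_i-a)-e_i^TE_3E_4^Te_i .
\]
Every feasible $a$ lies in the range of $\hat U$ and has $\|a\|_2^2\le\alpha$. On $\mathcal E$, inequality \eqref{eq:quad} with $v=e_i-a$ therefore gives
\begin{equation}\label{eq:Q}
\Big|Q(a)-\|Y^T(e_i-a)\|_2^2\Big|\le\tfrac12\|Y^T(e_i-a)\|_2^2+5\alpha\beta+\zeta,
\end{equation}
where
\[
\zeta=2\|V^TE_3^Te_i\|_2^2+2\|V^TE_4^Te_i\|_2^2+\sqrt\alpha\,\big(\|\hat U^TE_3E_4^Te_i\|_2+\|\hat U^TE_4E_3^Te_i\|_2\big).
\]
We have $\E\|V^TE_s^Te_i\|_2^2\le\nu\sigma^2$. For fixed unit vectors $u,u'$, independence of the columns gives $\E(u^TE_3E_4^Tu')^2\le N\sigma^4$. Since $\hat U$ is independent of $(E_3,E_4)$,
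\[
\E\zeta\le4\nu\sigma^2+2\sigma^2\sqrt{\alpha\nu N}\le6\alpha\sigma^2\sqrt{nN}.
\]
So $\zeta\le\alpha\beta$ with probability at least $11/12$. Suppose that this event and $\mathcal E$ both occur.

The vector $a^*=\hat PUU^Te_i$ is feasible, and $Y^T(e_i-a^*)=Y^T(I-\hat P)UU^Te_i$. By \eqref{eq:sub}, $\|Y^T(e_i-a^*)\|_2^2\le12\alpha\beta$. Using \eqref{eq:Q} twice,
\[
\tfrac12\|Y^T(e_i-a_i)\|_2^2-6\alpha\beta\le Q(a_i)\le Q(a^*)\le24\alpha\beta .
\]
Hence $\|Y^T(e_i-a_i)\|_2^2\le60\alpha\beta$. This vector lies in the range of $V$, so by \eqref{eq:q},
\[
|Y_{ij}-a_i^TYe_j|^2\le\frac\nu N\cdot60\alpha\beta=240\,C_2\,\eta^2\,\frac{\nu^2\log N}{q\sqrt{nN}}\le\frac{\eta^2}{16}.
\]

\emph{Step 2(d).} Given $a_i$, the variable $a_i^TE_5e_j$ is centered with variance at most $\alpha\sigma^2$. By Chebyshev's inequality, its magnitude exceeds $\eta/4$ with probability at most $64\nu/(nq)\le1/12$. The three failure probabilities add up to at most $1/4$.
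\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
The $J$ estimates in a round are conditionally independent. By Lemma~\ref{lem:run} and Hoeffding's inequality, a given entry of their median has error above $\eta/2$ with probability at most $e^{-J/8}\le N^{-7}$. There are $nNB\le N^3$ pairs of an entry and a round. So with probability at least $1-N^{-4}$, the bound $\|M-Y\|_\infty\le\eta$ holds after every round, ending with $\eta=2^{-B}$.

If all nonzero entries of $Y$ exceed $2^{1-B}$ in magnitude, then $O(Y)=\{(i,j):|M_{ij}|\le2^{-B}\}$. We thus know $Y$ on $O(Y)\cup\supp X$, which contains $\supp\Omega$. Minimize the nuclear norm subject to these values. Adding correct constraints preserves a unique minimizer, so the result is $Y$ on the event of Theorem~\ref{thm:known}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:high}}\label{app:high}

\begin{proof}
Let $x_j$ be the columns of $X$. For $i\ne j$,
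\[
p^{-2}\langle x_i,x_j\rangle-\langle y_i,y_j\rangle=\sum_k\big(p^{-2}\Omega_{ki}\Omega_{kj}-1\big)Y_{ki}Y_{kj}.
\]
The terms are independent and centered. Both their magnitudes and their total variance are at most $h/(np^2)$. By Bernstein's inequality, all these sums are smaller than $g$ in magnitude with probability at least $1-N^{-3}$. The graph that joins $i$ and $j$ when $|\langle x_i,x_j\rangle|\ge p^2t$ then has the clusters as its components.

Now apply Theorem~\ref{thm:convex} with $\delta=N^{-4}$ to each true cluster, transposed if $N_\ell<n$. These events are defined in terms of the true partition, so the same sample can be used for both steps. A union bound over at most $N$ clusters completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:ld}}

View rows and columns as the vertices of a complete bipartite graph, and entries as its edges. Let $\sigma_e$ indicate that the ends of $e$ have the same color, so that $X_e=\Omega_e(1-\sigma_e)$. In both cases of the theorem, $\sigma_0$ indicates that two fixed vertices, the \emph{roots}, have the same color. Put $x=\sigma_0-1/L$.

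For an edge set $A$, write $\sigma^A=\prod_{e\in A}\sigma_e$, and let $\rk A$ be the size of a spanning forest of $A$. Then $\E\sigma^A=L^{-\rk A}$. For $F\subseteq A$, let
\[
\pi(F,A)=\prob\big(\sigma_e=0\text{ on }F,\ \sigma_e=1\text{ on }A\setminus F\big).
\]
If $|A|\le D$, then $\pi(A,A)\ge1-D/L\ge1/2$. We can therefore define numbers $\kappa_A$ for $|A|\le D$ recursively by
\begin{equation}\label{eq:rec}
\sum_{F\subseteq A}\kappa_F\,\pi(F,A)=\E[x\sigma^A].
\end{equation}
In particular, $\kappa_\emptyset=0$.

\begin{lemma}\label{lem:vanish}
If $\kappa_A\ne0$, then $A$ is connected, it contains both roots, and all its other vertices have degree at least two.
\end{lemma}

\begin{proof}
Say that $A$ \emph{splits} if $A=A_1\sqcup A_2$, where $A_2\ne\emptyset$ and $(\sigma_e)_{e\in A_2}$ is independent of $\big(x,(\sigma_e)_{e\in A_1}\big)$. We show by induction that then $\kappa_A=0$. Any proper subset $F$ of $A$ that meets $A_2$ also splits, so $\kappa_F=0$. For $F\subseteq A_1$ we have $\pi(F,A)=\pi(F,A_1)\,\E\sigma^{A_2}$. These terms of \eqref{eq:rec} sum to $\E[x\sigma^{A_1}]\,\E\sigma^{A_2}=\E[x\sigma^A]$. This leaves $\kappa_A\pi(A,A)=0$.

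If a non-root vertex has degree one, take $A_2$ to be its edge. The indicator of this edge is independent of the colors of all other vertices, so $A$ splits. If a component of $A$ contains at most one root, take $A_2$ to be that component. By the symmetry of the colors, its indicators have the same law whatever the colors of the roots and of the vertices outside it. Again $A$ splits.
\end{proof}

\begin{lemma}\label{lem:size}
If $|A|=m\ge1$, then $|\kappa_A|\le(3m)^mL^{-\rk A}$.
\end{lemma}

\begin{proof}
We have $|\E[x\sigma^A]|\le L^{-\rk A}$ and $\pi(F,A)\le L^{-\rk(A\setminus F)}$. Also $\rk F+\rk(A\setminus F)\ge\rk A$. By \eqref{eq:rec} and induction,
\[
|\kappa_A|L^{\rk A}\le2\sum_{l=0}^{m-1}\binom ml(3m)^l=2\big((3m+1)^m-(3m)^m\big)\le2(e^{1/3}-1)(3m)^m\le(3m)^m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Let $\chi_A(z)=\prod_{e\in A}(z_e-p)/\sqrt{p(1-p)}$ and $b=\sqrt{p/(1-p)}$. The variables $\chi_A(\Omega)$ are orthonormal and independent of the colors. For a single edge,
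\[
\chi_e(X)=(1-\sigma_e)\chi_e(\Omega)-b\,\sigma_e .
\]
It follows that
\[
\E[\chi_F(\Omega)\chi_A(X)]=\one[F\subseteq A]\,(-b)^{|A\setminus F|}\pi(F,A),\qquad\E[x\,\chi_A(X)]=(-b)^{|A|}\E[x\sigma^A].
\]
Let $\psi=\sum_{|F|\le D}(-b)^{|F|}\kappa_F\chi_F(\Omega)$. By \eqref{eq:rec}, $\E[\psi\chi_A(X)]=\E[x\chi_A(X)]$ whenever $|A|\le D$. Since $X$ is binary, these $\chi_A(X)$ span the polynomials of degree at most $D$. For any such polynomial $f=f(X)$,
\[
\E(f-x)^2=\E x^2+\E f^2-2\E[f\psi]\ge\E x^2-\E\psi^2 .
\]
Here $\E x^2=1/L-1/L^2$, and replacing $x$ by $\sigma_0$ only shifts $f$ by a constant. So it suffices to show that $\E\psi^2=\sum_Ab^{2|A|}\kappa_A^2\le L^{-2}$.

Suppose $\kappa_A\ne0$, and let $A$ have $m$ edges, $k_1$ non-root rows and $k_2$ non-root columns. Lemma~\ref{lem:vanish} gives $\rk A=k_1+k_2+1$ and $k_1,k_2\le m/2$. Such a graph has at most $m$ rows and $m$ columns, so there are at most $n^{k_1}N^{k_2}m^{2m}$ of them. There are at most $(m/2+1)^2\le3^m$ pairs $(k_1,k_2)$. Finally, $L^2\le n\le N$ implies $p\le1/2$, so $b^2\le2p$. By Lemma~\ref{lem:size},
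\begin{align*}
\E\psi^2&\le\frac1{L^2}\sum_{m=1}^D\ \sum_{k_1,k_2\le m/2}(18D^4p)^m\Big(\frac n{L^2}\Big)^{k_1}\Big(\frac N{L^2}\Big)^{k_2}\\
&\le\frac1{L^2}\sum_{m\ge1}\Big(\frac{54D^4p\sqrt{nN}}{L^2}\Big)^m\le\frac1{L^2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pc}}

\begin{proof}
Divide the $2n$ vertices into two fixed halves, and let $S$ and $T$ be the parts of the planted clique in them. With probability $1-o(1)$, both sizes lie between $n^{1/2-\epsilon}$ and $n/2$. Let $X_{ij}=1$ if vertex $i$ of the first half is not adjacent to vertex $j$ of the second, and $X_{ij}=0$ otherwise. Given $S$ and $T$, the matrix $X$ is a sample at rate $1/2$ of
\[
Y=\one\one^T-\one_S\one_T^T .
\]
The column space of $Y$ is spanned by $\one_S$ and $\one_{S^c}$, and its row space by $\one_T$ and $\one_{T^c}$. Thus $\nu(Y)\le n/\min\{|S|,|T|\}\le n^{1/2+\epsilon}$. The assumed algorithm returns $Y$ with probability at least $2/3$, and the zeros of $Y$ reveal the clique $S\cup T$.
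\end{proof}

\end{document}
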